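\documentclass[onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,float}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\newcommand{\EX}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\W}{\mathcal{W}^*}
\newcommand{\thit}{t_{\mathrm{hit}}}

\begin{document}

\title{Rate-Optimal Asynchronous Distributed ADMM:\\ Markov Sampling without a Mixing Time Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider convex optimization over a network in which one node is active per iteration and the active node follows an irreducible Markov chain. Existing rates for Markov sampling multiply the condition number by a mixing, hitting or cover time. We show that for ADMM the multiplier can be a local quantity, the largest commute time $h$ between two \emph{neighbours}, while the maximal hitting time $\thit$ is only added. If synchronous ADMM contracts by $1-c$ per round, the mean square error of the proposed algorithm decays with time constant at most $44h/c+7\thit$, for every graph, chain and penalty parameter. For edge-coupled problems with condition number $\kappa$ this is $O(h\sqrt{\kappa}+\thit)$, which we prove optimal among black-box methods, up to an absolute constant, for every reversible chain on every graph. We also show that, with no knowledge of the chain, $R$ rounds of any synchronous local algorithm on $N$ nodes can be executed in $O((Rh+\thit)\ln^2N)$ expected steps.
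\end{abstract}

\section{Introduction}

This paper is about the following problem on a graph with $N$ nodes and edge set $\E$:
\begin{equation}\label{prob}
\text{minimize}\quad \sum_{i=1}^N f_i(x_i)\qquad\text{subject to}\quad A_{ij}x_i=A_{ji}x_j\quad\forall\,\{i,j\}\in\E,
\end{equation}
where the convex function $f_i$ and the matrices $A_{ij}$ belong to node $i$. Two cases are of special interest. In the \emph{consensus problem}, which covers distributed estimation and empirical risk minimization, every $A_{ij}$ is the identity. In the \emph{edge-coupled problem}, which covers network flows and domain decomposition, each edge $e$ carries a vector $y_e$ and we minimize $\sum_i f_i((y_e)_{e\ni i})$. Then $x_i$ collects the copies of the vectors incident to $i$, and $A_{ij}$ selects one of them.

A simple way to solve (\ref{prob}) without a global clock is to let the active node wake up a random neighbour, so that the activations form a Markov chain. Such a chain can be very far from independent sampling. On a ring, the walk needs about $N^2$ steps to mix, and during that time it updates some nodes about $N$ times while leaving others untouched. Existing analyses charge a global time of this kind for every unit of the condition number.

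Shah and Avrachenkov \cite{SA} put forward a more optimistic picture for the Alternating Direction Method of Multipliers (ADMM). They stated a linear rate in which mixing enters only through a burn-in period, and they observed performance comparable to synchronous ADMM. Their proof, however, treats the active node as independent of the current iterate, which fails for a Markov chain. Their multiplier update also does not conserve the sum of the multipliers, the quantity that distinguishes the optimum from the other consensus points. We take the model and the question from that paper, but use neither its iteration nor its theorem. The question is whether Markov sampling can attain the synchronous rate.\\

\textbf{Contributions:} We show that it can. Let $h$ be the largest commute time between neighbours and $\thit$ the maximal hitting time. For the simple random walk on any graph $h\le2|\E|$, the number of messages in one synchronous round.

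First, we give an asynchronous ADMM in which no node waits for another. It converges almost surely for every irreducible chain, reversible or not. If synchronous ADMM contracts by $1-c$ per round, its time constant is at most
\begin{equation}\label{tau}
\tau:=\frac{44\,h}{c}+7\,\thit
\end{equation}
(Theorem \ref{main}). The rate has no logarithmic factor and no further dependence on degrees or on the stationary distribution. The new ingredient is an extrapolation of the incoming messages, with weights given by hitting times between neighbours. It yields an exact energy identity, like the one available under independent sampling.

Second, the rate is optimal. For edge-coupled problems with condition number $\kappa$, the best time constant of a black-box method is $\Theta(h\sqrt\kappa+\thit)$ for each reversible chain on each graph (Lemma \ref{rates} and Theorem \ref{lower}).

Third, the algorithm needs some statistics of the chain, and we bound the price of not having them. A standard local waiting rule executes $R$ rounds of \emph{any} synchronous local algorithm in $O((Rh+\thit)\ln^2N)$ expected steps (Theorem \ref{sync}). The usual bound is $R$ cover times.\\

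\textbf{Related Literature:} See \cite{Boyd} for a survey of ADMM and \cite{EB} for its relation to Douglas--Rachford splitting. Synchronous linear rates appear in \cite{Shi} and \cite{GB}, and our Lemma \ref{rates} is a variant of them. Randomized versions with independent activations are analysed in \cite{Iut}, \cite{Wei}, \cite{CP} and \cite{Bas}.

Incremental methods along a Markov chain go back to \cite{Joh} and \cite{Ram}. The closest algorithms to ours are the random-walk ADMM of \cite{Walk} and the block coordinate descent of \cite{Sun}, whose rates are slowed by the mixing time. Later bounds are multiplied by the mixing time \cite{Hen}, \cite{Bez}, the hitting time \cite{Even} or the cover time \cite{Zhu}. The lower bounds in \cite{Bez} and \cite{Even} show that such factors are needed when distant states of the chain act on a common variable. This is consistent with (\ref{tau}), because the cost of coupling distant nodes is already contained in the synchronous constant $c$.

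Correcting a Lyapunov function by a solution of Poisson's equation is classical \cite{BMP}. Extrapolation of operator values is used in \cite{MT} and, for cyclic coordinate updates, in \cite{SD}. Our lower bound splits Nesterov's function \cite{Nes} between two nodes, as in \cite{AS}. The waiting rule is Awerbuch's synchronizer \cite{Awe}. We analyse it using a theorem on online algorithms \cite{BCLL}, a subject whose link with random walks goes back to \cite{CDRS}.\\

Section II describes the model and the algorithm. Section III contains the convergence theorem, the lower bound and the result for unknown chains. Section IV works out examples and states what remains open.

\section{Background}

\subsection{Distributed model}

Let $\G=(\V,\E)$ be a simple undirected graph with $N\ge2$ nodes. Let $\N(i)$ be the set of neighbours of $i$, and let $\A$ be the set of arcs, two for each edge. At step $k\ge1$ only node $\xi_k$ is active. It may read the messages published by its neighbours and change its own variables. The sequence $(\xi_k)_{k\ge0}$ is a Markov chain on $\V$ with transition matrix $P$ and arbitrary initial law.\\

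\noindent\textbf{Assumption 1:} The graph $\G$ is connected and $P$ is irreducible. Each $f_i$ is a closed proper convex function on a Euclidean space, each matrix $\sum_{j\in\N(i)}A_{ij}^TA_{ij}$ is invertible, and (\ref{prob}) has a KKT point.\\

The chain may be periodic, and it need not move along the edges of $\G$. Let $\pi$ be its stationary distribution and put
\[
H(v,i):=\EX\big[\min\{k\ge1:\xi_k=i\}\,\big|\,\xi_0=v\big],
\]
so that $H(i,i)=1/\pi_i$. Define
\[
h:=\max_{\{i,j\}\in\E}\big(H(i,j)+H(j,i)\big),\qquad \thit:=\max_{v\ne i}H(v,i),\qquad M:=1+\frac{\thit}{h}.
\]
The chain enters the analysis through the functions
\begin{equation}\label{phi}
\phi_i(v):=1+\frac{H(v,i)-H(i,i)}{h}.
\end{equation}

\begin{lem}\label{chain}
For all $v,i\in\V$ and $j\in\N(i)$:
\begin{enumerate}
\item[(i)] $h\pi_i\ge1$, $\phi_i(i)=1$ and $0\le\phi_i(v)\le M$;
\item[(ii)] $\phi_i(j)\le2$ and $|\phi_i(v)-\phi_j(v)|\le2$;
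\item[(iii)] $\sum_uP_{vu}\phi_i(u)-\phi_i(v)=P_{vi}/(h\pi_i)-1/h$.
\end{enumerate}
\end{lem}

\begin{proof}
The strong Markov property gives $H(v,i)\le H(v,j)+H(j,i)$. Taking $v=i$ shows $H(i,i)\le h$, and (i) follows. For (ii), we have $H(j,i)\le h$ and
\[
h\big(\phi_i(v)-\phi_j(v)\big)\le H(j,i)+H(j,j)\le2h,
\]
and the roles of $i$ and $j$ can be exchanged. Conditioning on the first step gives $H(v,i)=1+\sum_uP_{vu}H(u,i)-P_{vi}/\pi_i$, which is (iii).
\end{proof}

\subsection{ADMM Algorithm}

Fix a penalty $\rho>0$. Node $i$ holds $w_i=(w_{ij})_{j\in\N(i)}$, from which it computes an estimate $x_i$ and messages $m_i=(m_{ij})_{j\in\N(i)}$:
\begin{equation}\label{prox}
x_i=\argmin_x\Big\{f_i(x)+\frac\rho2\sum_{j\in\N(i)}\|A_{ij}x-w_{ij}\|^2\Big\},\qquad m_{ij}=2A_{ij}x_i-w_{ij}.
\end{equation}
For any vector indexed by arcs, a single subscript $i$ denotes the block of arcs $(i,j)$. The \emph{residual} $S=S(w)$ is
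\[
S_{ij}:=w_{ij}-m_{ji}.
\]
Synchronous ADMM is the iteration $w\leftarrow w-\frac12S(w)$. To recover its usual form, write the constraints as $A_{ij}x_i=z_{ij}=z_{ji}$ with scaled multipliers $u_{ij}=-u_{ji}$, and set $w_{ij}=z_{ij}-u_{ij}$.

Put $\lambda_{ij}:=w_{ij}-A_{ij}x_i$ and $g_i:=\rho\sum_jA_{ij}^T\lambda_{ij}$. The optimality condition in (\ref{prox}) is $g_i\in\partial f_i(x_i)$. Moreover,
\begin{equation}\label{split}
S_{ij}=(A_{ij}x_i-A_{ji}x_j)+(\lambda_{ij}+\lambda_{ji}),
\end{equation}
where the first term is antisymmetric in $(i,j)$ and the second is symmetric. Hence the nonempty set $\W:=\{w:S(w)=0\}$ corresponds exactly to the KKT points of (\ref{prob}). We write $\dist(w)$ for the distance from $w$ to $\W$. For two inputs $w_i,w_i'$, monotonicity of $\partial f_i$ gives
\begin{equation}\label{nonexp}
\|w_i-w_i'\|^2-\|m_i-m_i'\|^2=\frac4\rho\langle x_i-x_i',g_i-g_i'\rangle\ge0.
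\end{equation}

Fix $w^*\in\W$, and set $e:=w-w^*$ and $n:=m(w)-m(w^*)$. Then $S_{ij}=e_{ij}-n_{ji}$, $\|n\|\le\|e\|$ and $\|S\|\le2\|e\|$. The \emph{dissipation} at node $i$ is
\begin{equation}\label{ai}
a_i:=\tfrac12\|S_i\|^2+\tfrac12\big(\|e_i\|^2-\|n_i\|^2\big)\ \ge\ \tfrac12\|S_i\|^2.
\end{equation}
Expanding the squares gives the local balance
\begin{equation}\label{balance}
\langle S_i,e_i\rangle=a_i+\frac12\sum_{j\in\N(i)}\big(\|n_{ij}\|^2-\|n_{ji}\|^2\big).
\end{equation}
The last terms cancel when summed over $i$, so
\begin{equation}\label{a}
a:=\sum_ia_i=\langle S,e\rangle,\qquad \tfrac12\|S\|^2\le a\le2\|e\|^2.
\end{equation}

\subsection{Asynchronous ADMM}

We modify relaxed ADMM in two ways. The active node $i$ \emph{fires}, that is, performs an update, only with probability $1/(h\pi_i)$. Thus every node fires once per $h$ steps in the long run. When it fires, it extrapolates each incoming message with the weight
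\begin{equation}\label{theta}
\theta_{ij}:=\phi_i(j)-1=\frac{H(j,i)-H(i,i)}{h}\in[-1,1].
\end{equation}
For this purpose it stores the value $b_{ij}$ of $m_{ji}$ that it last read.

\begin{algorithm}[H]
\textbf{Input:} Penalty $\rho>0$, relaxation $\eta=1/40$, and at each node $i$ the numbers $h\pi_i$ and $(\theta_{ij})_{j\in\N(i)}$.\\

\textbf{Initial Conditions:} Choose any $w(0)$, compute $x$ and $m$ by (\ref{prox}), and set $b_{ij}=m_{ji}$.\\

\textbf{Algorithm:} For $k=1,2,\dots$, let $i=\xi_k$. With probability $1/(h\pi_i)$, using a fresh coin, node $i$ does the following.
\begin{enumerate}
\item For all $j\in\N(i)$, set
\begin{equation}\label{update}
w_{ij}\leftarrow(1-\eta)w_{ij}+\eta\big[m_{ji}+\theta_{ij}(m_{ji}-b_{ij})\big],\qquad\text{and then}\quad b_{ij}\leftarrow m_{ji}.
\end{equation}
\item Recompute $x_i$ and $m_i$ by (\ref{prox}).
\end{enumerate}
All other variables keep their values.\\

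\textbf{Output:} The estimates $x_i(k)$ after step $k$.
\caption{Asynchronous ADMM with hitting time extrapolation}
\end{algorithm}

The parameters depend only on $P$ and $\G$, so they are computed once. Under independent sampling $\theta_{ij}=0$, and Algorithm 1 is a randomized ADMM of the kind studied in \cite{Iut} and \cite{Bas}.

\section{Convergence Analysis}

\subsection{The rate of Algorithm 1}

For a linear rate we need the synchronous method to have one.\\

\noindent\textbf{Assumption 2:} The set $\W$ is an affine subspace, possibly a point. For some $c\in(0,1]$, we have $a\ge c\,\dist^2(w)$ for all $w$.\\

When $\W$ is affine, $a=\langle S,w-w^*\rangle$ is a nonnegative affine function of $w^*\in\W$. It is therefore independent of $w^*$, and $S$ is orthogonal to the directions of $\W$. It follows that
\[
\dist^2(w)-\dist^2(w-\tfrac12S)=a-\tfrac14\|S\|^2\in[a/2,\,a].
\]
So the inequality in Assumption 2 holds if a synchronous round contracts $\dist^2$ by $1-c$, and it implies contraction by $1-c/2$.

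\begin{thm}\label{main}
Let $w(k)$ be generated by Algorithm 1 under Assumption 1.
\begin{enumerate}
\item[(a)] Almost surely, $w(k)$ converges to a point of $\W$ and $x(k)$ converges to a solution of (\ref{prob}). Also,
\[
\sum_{k\ge0}\EX\|S(w(k))\|^2\le(88h+8\thit)\dist^2(w(0)).
\]
\item[(b)] If Assumption 2 holds, then for all $k\ge0$, with $\tau=44h/c+7\thit$,
\[
\EX\big[\dist^2(w(k))\big]\le\Big(2+\frac{\thit}{h}\Big)\Big(1-\frac1\tau\Big)^k\dist^2(w(0)).
\]
\end{enumerate}
\end{thm}

\begin{proof}
Fix $w^*\in\W$. Let $D_{ij}:=m_{ji}-b_{ij}$ be the change of $m_{ji}$ that node $i$ has not yet read. Quantities without a time index are taken after step $k$, and $\phi_i$ stands for $\phi_i(\xi_k)$. Let $\EX_k$ be the expectation given the history up to that time. Let $I_i$ indicate that node $i$ fires at step $k+1$, and put $\Delta:=w(k+1)-w(k)$.

We split step $k+1$ into two stages. In the \emph{move}, $\xi_k$ is replaced by $\xi_{k+1}$ while the variables stay fixed. By Lemma \ref{chain}(iii), for any numbers $z_i$ determined by the history,
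\begin{equation}\label{move}
\EX_k\sum_i\big(\phi_i(\xi_{k+1})-\phi_i(\xi_k)\big)z_i=\EX_k\sum_iI_iz_i-\frac1h\sum_iz_i.
\end{equation}
In the \emph{firing}, if there is one, the chain is at the firing node $i$. By (\ref{update}),
\begin{equation}\label{Delta}
\Delta_{ij}=-\eta\,(S_{ij}-\theta_{ij}D_{ij}),\qquad j\in\N(i).
\end{equation}
The messages $m_{ij}$ change by amounts $\Delta'_{ij}$, and $\|\Delta'\|\le\|\Delta\|$ by (\ref{nonexp}). The only changes in $S$ and $D$ are
\begin{equation}\label{fire}
S_{ij}\to S_{ij}+\Delta_{ij},\qquad D_{ij}\to0,\qquad S_{ji}\to S_{ji}-\Delta'_{ij},\qquad D_{ji}\to D_{ji}+\Delta'_{ij}.
\end{equation}

We follow three functions of the state:
\begin{align*}
W&:=\frac12\|e\|^2+\eta\sum_{(i,j)\in\A}\big\langle(\phi_i-1)S_{ij}+\theta_{ij}D_{ij},\,e_{ij}\big\rangle,\\
Q&:=\sum_{(i,j)\in\A}(\phi_i+\phi_j)\|S_{ij}\|^2,\\
Y&:=\sum_{(i,j)\in\A}\psi_{ij}\|D_{ij}\|^2,\qquad\text{where }\psi_{ij}:=3+\phi_i-\phi_j+\frac{\phi_i}{M}.
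\end{align*}
Lemma \ref{chain} gives $1\le\psi_{ij}\le6$. The first claim is the energy identity for which the weights (\ref{theta}) were chosen.\\

\noindent\textit{Claim 1:} $\displaystyle\EX_kW(k+1)-W=-\frac\eta h\,a+\frac12\EX_k\|\Delta\|^2$.\\

\noindent\textit{Proof.} By (\ref{move}) and (\ref{a}), the expected change in the move is
\[
\eta\,\EX_k\sum_iI_i\langle S_i,e_i\rangle-\frac\eta h\,a.
\]
Suppose now that $i$ fires. Since $\phi_i(i)=1$, the arcs $(i,j)$ contribute $\frac12\|e_i\|^2+\eta\sum_j\theta_{ij}\langle D_{ij},e_{ij}\rangle$ to $W$ before the firing, and $\frac12\|e_i+\Delta_i\|^2$ after it. By (\ref{Delta}), the difference is
\[
-\eta\langle S_i,e_i\rangle+\tfrac12\|\Delta\|^2.
\]
On an arc $(j,i)$ we have $\phi_j(i)-1=\theta_{ji}$, so the correction term is $\eta\theta_{ji}\langle S_{ji}+D_{ji},e_{ji}\rangle$. By (\ref{fire}) it does not change. No other arc is affected, and adding the two stages proves the claim.\\

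The functions $Q$ and $Y$ will absorb the term $\|\Delta\|^2$. Let $s_i:=\sum_{j\in\N(i)}(\|S_{ij}\|^2+\|S_{ji}\|^2)$.\\

\noindent\textit{Claim 2:} We have
\begin{align}
\EX_kQ(k+1)-Q&\ \ge\ -\frac2h\|S\|^2+\EX_k\Big[\frac12\sum_iI_is_i-36\|\Delta\|^2\Big],\label{dQ}\\
\EX_kY(k+1)-Y&\ \le\ -\frac{\|D\|^2}{Mh}+\EX_k\Big[30\|\Delta\|^2-\sum_iI_i\|D_i\|^2\Big].\label{dY}
\end{align}

\noindent\textit{Proof.} We have $Q=\sum_i\phi_is_i$ and $\sum_is_i=2\|S\|^2$. So the move changes $Q$ by $\EX_k\sum_iI_is_i-2\|S\|^2/h$ in expectation. When $i$ fires, the affected arcs have weights $1+\phi_j(i)\in[1,3]$, and $S$ changes by a vector of norm at most $\sqrt2\|\Delta\|$. The change of $Q$ is therefore at least
\[
-6\sqrt{2s_i}\,\|\Delta\|\ \ge\ -\tfrac12s_i-36\|\Delta\|^2.
\]
This proves (\ref{dQ}).

By (\ref{move}), the expected change of $Y$ in the move is
\[
\EX_k\sum_iI_i\Big[\Big(1+\frac1M\Big)\|D_i\|^2-\sum_{j\in\N(i)}\|D_{ji}\|^2\Big]-\frac{\|D\|^2}{Mh}.
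\]
When the chain is at $i$, Lemma \ref{chain} gives
\[
\psi_{ij}=4+\frac1M-\phi_j(i)\ge2+\frac1M,\qquad \psi_{ji}=2+\phi_j(i)+\frac{\phi_j(i)}M\le5.
\]
Resetting $D_i$ thus lowers $Y$ by at least $(2+1/M)\|D_i\|^2$. Each arc $(j,i)$ raises it by at most
\[
10\|D_{ji}\|\,\|\Delta'_{ij}\|+5\|\Delta'_{ij}\|^2\le\|D_{ji}\|^2+30\|\Delta'_{ij}\|^2.
\]
Adding the two stages proves (\ref{dY}).\\

Our Lyapunov function is
\[
V:=W-\frac\eta8Q+\frac\eta2Y.
\]
Combine Claims 1 and 2. The coefficient of $\EX_k\|\Delta\|^2$ is $\frac12+\frac{39}2\eta<1$, so
\[
\EX_kV(k+1)-V\le-\frac\eta h\Big(a-\frac14\|S\|^2\Big)-\frac{\eta\|D\|^2}{2Mh}+\EX_k\Big[\|\Delta\|^2-\sum_iI_i\Big(\frac\eta{16}s_i+\frac\eta2\|D_i\|^2\Big)\Big].
\]
By (\ref{Delta}), $\|\Delta\|^2\le2\eta^2\sum_iI_i(s_i+\|D_i\|^2)$, and $2\eta^2=\eta/20$. The last bracket is therefore nonpositive. Using (\ref{a}), we get
\begin{equation}\label{drift}
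\EX_kV(k+1)\le V-\frac{\eta}{2h}\,a-\frac{\eta}{2(h+\thit)}\|D\|^2.
\end{equation}

The weights $\phi_i$ can be of order $\thit/h$, so the correction in $W$ is not a small perturbation of $\frac12\|e\|^2$. The next claim shows that its large part has the right sign.\\

\noindent\textit{Claim 3:} $\displaystyle\frac38\|e\|^2\le V\le\frac{11}{20}\|e\|^2+\frac{\eta\,\thit}{h}\,a+\frac{13\eta}4\|D\|^2$.\\

\noindent\textit{Proof.} Let $\Phi:=\sum_i\phi_ia_i$, so that $0\le\Phi\le Ma$. By (\ref{balance}) and Lemma \ref{chain}(ii),
\[
\Big|\sum_i\phi_i\langle S_i,e_i\rangle-\Phi\Big|=\frac12\Big|\sum_{(i,j)\in\A}(\phi_i-\phi_j)\|n_{ij}\|^2\Big|\le\|e\|^2.
\]
Also $|\sum\theta_{ij}\langle D_{ij},e_{ij}\rangle|\le\|e\|^2+\frac14\|D\|^2$. Hence
\begin{equation}\label{Wbound}
\Big|W-\frac12\|e\|^2-\eta(\Phi-a)\Big|\le2\eta\|e\|^2+\frac\eta4\|D\|^2.
\end{equation}
The upper bound follows from $\Phi-a\le a\,\thit/h$, $Q\ge0$ and $Y\le6\|D\|^2$. For the lower bound, Lemma \ref{chain}(ii) and (\ref{ai}) give
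\[
Q\le\sum_i(2\phi_i+2)\|S_i\|^2\le4\Phi+8\|e\|^2.
\]
Together with (\ref{Wbound}), $a\le2\|e\|^2$ and $Y\ge\|D\|^2$, this yields
\[
V\ge\Big(\frac12-5\eta\Big)\|e\|^2+\frac\eta2\Phi+\frac\eta4\|D\|^2\ge\frac38\|e\|^2,
\]
which proves the claim.\\

We return to the theorem. At time $0$ we have $D=0$. If $w^*$ is the projection of $w(0)$ on $\W$, Claim 3 and (\ref{a}) give
\begin{equation}\label{V0}
V(0)\le\Big(\frac{11}{20}+\frac{\thit}{20h}\Big)\dist^2(w(0)).
\end{equation}

\textit{Part (a).} Summing (\ref{drift}) gives $\sum_k\EX\|S\|^2\le160h\,\EX V(0)$, which is the stated bound. It also gives $\sum_k\EX\|D\|^2<\infty$. Hence $S\to0$ and $D\to0$ almost surely.

For each $w^*\in\W$, $V$ is a nonnegative supermartingale and so converges. By Claim 3, $w(k)$ is bounded. Then $V-\frac12\|e\|^2\to0$, so $\|w(k)-w^*\|$ converges. Almost surely this holds on a countable dense subset of $\W$, and hence for all $w^*\in\W$. Since $S$ is continuous, any cluster point of $w(k)$ lies in $\W$. Taking it as $w^*$ shows that the whole sequence converges. Finally, $x$ is a continuous function of $w$, because $A_{ij}x_i=(w_{ij}+m_{ij})/2$.

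\textit{Part (b).} As a function of $w^*$, $V$ is $\frac12\|w-w^*\|^2$ plus an affine function. Let $V^\circ$ be its minimum over $\W$. The minimizer at time $k$ is determined by the history, and $a$ does not depend on $w^*$. Applying (\ref{drift}) at this minimizer shows that (\ref{drift}) also holds for $V^\circ$. Claim 3, applied at the projection of $w$ on $\W$, and Assumption 2 give
\[
V^\circ\le\Big(\frac{11}{20c}+\frac{\eta\,\thit}h\Big)a+\frac{13\eta}4\|D\|^2\le\tau\Big(\frac\eta{2h}\,a+\frac{\eta}{2(h+\thit)}\|D\|^2\Big).
\]
The last step uses $\tau\ge44h/c+2\thit$ and $\tau\ge\frac{13}2(h+\thit)$. Therefore $\EX_kV^\circ(k+1)\le(1-1/\tau)V^\circ$. Since $V^\circ\ge\frac38\dist^2(w)$, the result follows from (\ref{V0}).
\end{proof}

Part (b) does not use finite dimension, so it also holds in Hilbert spaces. We next evaluate $c$. Let $d$ be the maximal degree of $\G$ and $\gamma$ the smallest nonzero eigenvalue of its Laplacian $\mathcal L$.

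\begin{lem}\label{rates}
Let each $f_i$ be $\nu$-strongly convex and $L$-smooth, and put $\kappa=L/\nu$. Assumption 2 holds in the following cases.
\begin{enumerate}
\item[(i)] For the edge-coupled problem with $\rho=\sqrt{\nu L}$, it holds with $1/c=2\sqrt\kappa$.
\item[(ii)] For the consensus problem with any $\rho>0$, it holds with
\[
\frac1c=2+\frac{4d}\gamma+\frac{2d\rho}\nu+\frac{4L}{\rho\gamma}.
\]
For $\rho=\sqrt{\nu L/(d\gamma)}$ this equals $2+4d/\gamma+6\sqrt{\kappa d/\gamma}$.
\end{enumerate}
In both cases the solution $x^*$ is unique and $\sum_i\|x_i-x_i^*\|^2\le\dist^2(w)$.
\end{lem}

\begin{proof}
Uniqueness follows from strong convexity, and the last inequality from $A_{ij}(x_i-x_i^*)=(e_{ij}+n_{ij})/2$. Put $\tilde x_i=x_i-x_i^*$, $\tilde g_i=\nabla f_i(x_i)-\nabla f_i(x_i^*)$ and $B=\langle\tilde x,\tilde g\rangle$. Strong convexity, cocoercivity and (\ref{nonexp}) give
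\begin{equation}\label{B}
\|\tilde x\|^2\le B/\nu,\qquad\|\tilde g\|^2\le LB,\qquad a=\tfrac12\|S\|^2+2B/\rho.
\end{equation}

In case (i), $w_i=x_i+\nabla f_i(x_i)/\rho$, so $\W$ is a single point. Then
\[
\|e\|^2=\|\tilde x+\tilde g/\rho\|^2\le4B/\nu\le2\sqrt\kappa\,a.
\]

In case (ii), $\W$ consists of the vectors $w^*_{ij}=x_i^*+\lambda^*_{ij}$ with $\lambda^*$ antisymmetric and $\rho\sum_j\lambda^*_{ij}=\nabla f_i(x_i^*)$. This set is affine. Split $\lambda$ into its symmetric and antisymmetric parts $\lambda^s$ and $\lambda^a$, and put
\[
r_i:=\sum_j\lambda^a_{ij}-\frac{\nabla f_i(x_i^*)}\rho=\frac{\tilde g_i}\rho-\sum_j\lambda^s_{ij}.
\]
The first expression shows that $\sum_ir_i=0$, so $\mathcal Lp=r$ has a solution $p$. Let $\zeta_{ij}=p_i-p_j$. Then $\|\zeta\|^2\le2\|r\|^2/\gamma$, and $\lambda^*=\lambda^a-\zeta$ defines a point of $\W$. Hence
\[
\dist(w)\le\sqrt d\,\|\tilde x\|+\|\lambda^s\|+\sqrt{2/\gamma}\,\big(\|\tilde g\|/\rho+\sqrt d\,\|\lambda^s\|\big).
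\]
By (\ref{split}) and (\ref{B}), $\|\lambda^s\|^2\le a/2$ and $B\le\rho a/2$. Applying the Cauchy--Schwarz inequality to the four terms gives $\dist^2(w)\le a/c$.
\end{proof}

\subsection{A matching lower bound}

For edge-coupled problems we have obtained the time constant $88h\sqrt\kappa+7\thit$. We now show that it is optimal. As in \cite{Nes}, an edge variable may lie in $\ell_2$.

A \emph{black-box method} maintains a set $J$ of coordinates of $y=(y_e)$, initially any fixed finite set. At step $k$ it may evaluate the gradient or the proximal maps of $f_{\xi_k}$ finitely many times at points supported on $J$, adding the support of each answer to $J$. It outputs a vector $\hat y(k)$ supported on $J$. The method may know $P$, and communication is free. Algorithm 1 with $w(0)=0$ is such a method on the instances below.

\begin{thm}\label{lower}
Let $\G$ be connected, $P$ irreducible, $\kappa=L/\nu\ge4$ and $\xi_0\sim\pi$. Put $T=\max\{h\sqrt\kappa,\thit\}$ if $P$ is reversible, and $T=h\sqrt\kappa$ otherwise. There is an edge-coupled problem, with $\nu$-strongly convex and $L$-smooth functions $f_i$ and solution $y^*$, on which every black-box method satisfies
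\[
\liminf_{k\to\infty}\frac1k\ln\EX\|\hat y(k)-y^*\|^2\ge-\frac{16}T.
\]
\end{thm}

\begin{proof}
Take an edge $\{i,j\}$, to be chosen below, and let its variable be $z\in\ell_2$. Set $z_0:=1$. Give every node $v$ the function $\frac\nu2\|x_v\|^2$, and add
\[
\frac{L-\nu}4\sum_{t\ge0\text{ even}}(z_t-z_{t+1})^2\ \text{ to }f_i,\qquad \frac{L-\nu}4\sum_{t\ge1\text{ odd}}(z_t-z_{t+1})^2\ \text{ to }f_j.
\]
These functions are $\nu$-strongly convex and $L$-smooth. The optimality conditions are $4z_t+(\kappa-1)(2z_t-z_{t-1}-z_{t+1})=0$ for $t\ge1$. Their solution is
\[
z_t^*=q^t,\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
\]
Let $l_k$ be the largest index of $z$ in $J$ after step $k$, or $0$ if there is none. Then $\|\hat y(k)-y^*\|^2\ge q^{2l_k+2}$. Both $f_i$ and $f_j$ are separable over pairs of coordinates. So an evaluation raises this index by at most one, and can do so only at node $i$ when the index is even and only at node $j$ when it is odd. Thus $l_k\le l_0+1+\sigma_k$, where $\sigma_k$ counts the switches between $i$ and $j$ in the sequence of visits to these two nodes up to time $k$.

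If $T=h\sqrt\kappa$, choose an edge whose commute time is $h$. The renewal theorem gives $\EX\sigma_k/k\to2/h$. By Jensen's inequality the lower limit is at least $-(4/h)\ln(1/q)$, and $\ln(1/q)\le2/(\sqrt\kappa-1)\le4/\sqrt\kappa$.

Otherwise $P$ is reversible and $T=\thit\ge h\sqrt\kappa\ge4$. Let $\tau_j=\min\{k\ge0:\xi_k=j\}$. Every irreducible chain satisfies $\thit\le2\max_j\EX_\pi\tau_j$ (Lemma 10.2 of \cite{LP}). Choose a maximizing $j$ and any neighbour $i$. Let $P_j$ be the restriction of $P$ to $\V\setminus\{j\}$, and let $\beta<1$ be its spectral radius. Since $P_j$ is self-adjoint in $L^2(\pi)$,
\[
\frac{\thit}2\le\EX_\pi\tau_j=\sum_{k\ge0}\langle\mathbf 1,P_j^k\mathbf 1\rangle_\pi\le\frac1{1-\beta}.
\]
By the Perron--Frobenius theorem, $P_j$ has an eigenvector $0\le v\le\mathbf 1$ for $\beta$. Hence $\mathbb P(\tau_j>k)\ge\beta^k\langle\mathbf 1,v\rangle_\pi$. On this event $l_k\le l_0+1$. The lower limit is therefore at least $\ln\beta\ge\ln(1-2/\thit)\ge-4/\thit$.
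\end{proof}

\subsection{Unknown chains and arbitrary algorithms}

Call a synchronous algorithm \emph{local} if the state of each node after round $r+1$ is a function of its own state and those of its neighbours after round $r$. Synchronous ADMM is local, as are its accelerated variants that use only neighbour exchanges.

The synchronizer of \cite{Awe} executes such an algorithm as follows. Node $i$ keeps a round counter $r_i$, initially $0$, and its last two states. When it is active and $r_j\ge r_i$ for all $j\in\N(i)$, it computes its next state and increases $r_i$. Otherwise it does nothing. The counters of neighbours differ by at most one, so the required states are available and the synchronous trajectory is reproduced exactly. No information about $P$ is used. Let $T_R$ be the first step at which all counters are at least $R$.

\begin{thm}\label{sync}
There is an absolute constant $K$ such that for every connected $\G$, every irreducible $P$ and every $R\ge1$,
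\[
\max\Big\{\frac{Rh}2,\ \thit\Big\}\le\max_u\EX[T_R\mid\xi_0=u]\le K\,(Rh+\thit)\ln^2N.
\]
\end{thm}

We use the following result on metrical task systems. A player on an $N$-point metric space sees a nonnegative cost function at each step. It then moves to any point, and pays the distance travelled plus the cost of the new point. By Theorem 1.3 of \cite{BCLL} and the consequence stated after it, there is a randomized online strategy whose expected payment on every fixed sequence of cost functions is at most $\alpha\cdot\mathrm{OPT}+\alpha'$. Here $\mathrm{OPT}$ is the least payment of a player who knows the sequence in advance, $\alpha=O(\ln^2N)$ uniformly over metrics, and $\alpha'$ does not depend on the sequence.

\begin{proof}
Node $i$ completes round $r$ at its first activation after it and all its neighbours have completed round $r-1$. So $T_R$ is at least the time needed for $R$ alternating visits to the ends of any edge, and at least the time needed to visit any node. This gives the lower bound.

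Tracing back from the last node to finish also gives nodes $v_1,\dots,v_R$ and times $0=t_0<t_1<\dots<t_R=T_R$. Consecutive nodes are equal or adjacent, and $t_r$ is the first visit to $v_r$ after $t_{r-1}$.

Let $H_0$ be $H$ with its diagonal set to zero, and give $\V$ the metric $H_0(u,v)+H_0(v,u)$. At step $k$, let the point $\xi_k$ have cost $H(\xi_k,\xi_k)$ and all other points cost zero. Consider any online player, with position $p_k$ after step $k$. The triangle inequality and conditioning on the next step give
\[
H(\xi_{k+1},p_{k+1})\le H_0(\xi_{k+1},p_k)+(\text{payment at step }k+1),\qquad \EX_kH_0(\xi_{k+1},p_k)=H(\xi_k,p_k)-1.
\]
Hence its expected payment over $k$ steps is at least $k-\max H$.

Now start the chain at $u$ and cut its path into independent, identically distributed epochs. An epoch lasts until a freshly started synchronizer has completed $R$ rounds and the chain has subsequently visited $u$. A player who knows the path can serve an epoch as follows. It moves from $u$ to $v_1$, and at time $t_r$ it moves to $v_{r+1}$, where $v_{R+1}:=u$. The chain does not visit its position between these times. At each of $t_1,\dots,t_{R-1}$ it pays at most $h$, either for a move to a neighbour or, if $v_{r+1}=v_r$, as the cost $H(v_r,v_r)$. The initial move and step $t_R$ cost at most $2\thit$ each, and the last step of the epoch costs at most $h$. The total is at most $Rh+4\thit$.

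If $U_k$ epochs have begun by step $k$, we conclude that
\[
k-\max H\le\alpha\,(Rh+4\thit)\,\EX U_k+\alpha'.
\]
Divide by $k$ and let $k\to\infty$. By the renewal theorem, the mean length of an epoch is at most $\alpha(Rh+4\thit)$. This mean is at least $\EX[T_R\mid\xi_0=u]$.
\end{proof}

The waiting rule cannot avoid a logarithm. Under uniform independent sampling on the complete graph, $h=2N$, while each round is a coupon collection and takes about $N\ln N$ steps. Algorithm 1 has no such loss.

\section{Examples and Concluding Remarks}

If the chain can cross each edge, then
\[
h\le\max_{(i,j)\in\A}\frac1{\pi_iP_{ij}}.
\]
Indeed, the mean time between two traversals of the arc $(i,j)$ is $1/(\pi_iP_{ij})$, and this interval contains a round trip between $i$ and $j$. We always have $h\ge N$ by Lemma \ref{chain}(i), and $\thit\le h\cdot\mathrm{diam}(\G)$ by the triangle inequality. These bounds have the following consequences.

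\begin{itemize}
\item If $P_{ij}\ge p$ on all arcs, the rate per step is at least a constant times $\min\{p\,c\,\pi_{\min},\,1/\thit\}$. For fixed $p$, the first term has the form anticipated in \cite{SA}, with no condition on $\pi_{\max}/\pi_{\min}$. Theorem \ref{lower} shows that the second term cannot be dropped in general.

\item In $\tau$ steps a stationary chain makes each node solve $44/c+7\thit/h$ subproblems on average, against order $1/c$ for the same guaranteed progress of synchronous ADMM. Consider the simple random walk and the consensus problem, with $c$ from Lemma \ref{rates}(ii). Effective resistances are at most $2/\gamma$, so the commute time identity \cite{LP} gives $\thit\le4|\E|/\gamma\le2hd/\gamma\le h/(2c)$. Thus $\tau\le48h/c\le96|\E|/c$ on every graph, however slowly the walk mixes.

\item For the simple random walk on a ring, $h=2(N-1)$ and $\thit=\lfloor N^2/4\rfloor$. The optimal time constant for edge-coupled problems is $\Theta(N\sqrt\kappa+N^2)$. Running one synchronous round per cover time gives order $N^2\sqrt\kappa$, and making one update per mixing time of the lazy walk gives order $N^3\sqrt\kappa$.

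\item Under uniform independent sampling the optimal time constant for edge-coupled problems is $\Theta(N\sqrt\kappa)$. Since $h\ge N$, no chain improves on it by more than a constant factor in the worst case. On graphs of bounded degree, the simple random walk matches it exactly when $\thit=O(N\sqrt\kappa)$.
\end{itemize}

Some questions remain. For non-reversible chains our upper and lower bounds match when $\thit=O(h\sqrt\kappa)$, for instance when $\kappa\ge\mathrm{diam}(\G)^2$, and the other range is open. We make no optimality claim for the consensus problem, where a token can carry the whole variable. Finally, we do not know whether the rate (\ref{tau}) can be attained, with no logarithmic loss, by an algorithm that uses no statistics of the chain.

\end{document}
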